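# THE VALUE OF THE SERVER IN PRIVATE FEDERATED LATENT DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In personalized federated latent diffusion (PF-LDM), a server learns the distribution of clipped, Gaussian-noised latents, and each client denoises the server's samples with its own model. A client could instead noise its own latents and stand in for the server. We determine what it loses by doing so. Let $R$ be the clipping radius in units of the noise, and let $n$ be the client's sample size. We prove that a perfect server is worth at most $(e^{R^2}-1+o(1))/n$ in KL risk, uniformly over dimensions, encoders, data distributions, and local learners. The constant is exact, and two local denoising rounds attain it. The proof rests on a sharp inequality for the Gaussian channel: its $\chi^2$-information is controlled by the maximum diversity of its inputs, and is at most $e^{R^2}-1$ on a ball. We also bound the value of $N$ privatized latents under any protocol. At the privacy level used for PF-LDM, a perfect server is asymptotically worth fewer than three model parameters.

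## 1 INTRODUCTION

Institutions that cannot pool their images may still wish to train generative models together. Patel et al. (2026) proposed splitting a diffusion model at a noise level high enough for local differential privacy (DP). PF-LDM (Anonymous, 2026) moves this design to latent space. The server generates a noisy latent and the client finishes denoising it, an operation we call the *handoff*.

The existing analysis gives an upper bound for separated Gaussian mixtures. It also shows that collaboration helps whenever the server fits the noisy distribution better than the client's *model* does. However, the client also holds its *data*. Adding noise to those data gives another estimate of the server's target, and strong privacy makes this target easy to estimate. We therefore ask: *how much is the server worth to a client that can imitate it, and which representation makes it worth the most?*

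**Our contributions.** Write $\Gamma=e^{R^2}-1$.

- **A Sharp Information Inequality.** The $\chi^2$-information of a release is governed by the maximum diversity of the latent set. Its supremum is exactly $\Gamma$ (Theorem 4.1), improving the dimension-free bound $e^{4R^2}$ of Goldfeld et al. (2020). Imitating a perfect server thus changes the output of any sampler by at most $\Gamma/n$ in expected $\chi^2$-divergence (Corollary 4.2).
- **The Exact Value of the Handoff.** For every local learner, $2m$ local rounds match $m$ rounds with a perfect server up to $m\Gamma/n+O(n^{-3/2})$ in KL risk. No local method achieves a smaller constant (Theorem 4.3). We assume no mixture structure, smoothness, or stability.
- **A Limit for Every Protocol.** A client that doubles its own data can match any use of $N$ privatized latents up to $(1+o(1))N\Gamma/(2n^2)$. This is tight up to an absolute constant (Theorem 4.4).

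## 2 PRELIMINARIES

**Problem Setup.** A client holds $D=(X_1,\dots,X_n)$, drawn i.i.d. from a distribution $q$ on a standard Borel space $\mathcal X$. Its empirical measure is $\hat q$. With public labels, $q$ and $n$ refer to one class. A release has the form
$$Y=\varphi(X)+Z,\qquad Z\sim\gamma:=\mathcal N(0,I_d),\qquad |\varphi(x)|\le R .$$
After rescaling, PF-LDM has $\varphi(x)=\mathrm{CLIP}(x,C_z)/\sigma$ and $R=C_z/\sigma$. Here $C_z$ is the clipping radius and $\sigma^2$ is the effective noise variance. Its guarantee is $(\epsilon,\delta)$-local DP with
$$\epsilon=2R^2+R\sqrt{8\log(1/\delta)}. \tag{1}$$
We allow any measurable $\varphi$ bounded by $R>0$, and call it the encoder.

A *local learner* $f$ is any possibly randomized map from $D$ to a distribution on $\mathcal X$. Its risk is $\mathcal R_q(f)=\mathbb E\,\mathrm{KL}(q\|f)$.

**The Handoff.** We identify distributions on $\mathbb R^d$ with their densities relative to $\gamma$. For a finite signed measure $\mu$ on $\mathcal X$ and a function $v$ on $\mathbb R^d$, set
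$$\ell(x,y)=e^{\varphi(x)\cdot y-|\varphi(x)|^2/2},\quad L_\mu(y)=\int \ell(x,y)\,\mu(dx),\quad Pv(x)=\int \ell(x,y)v(y)\,\gamma(dy).$$
Releases have density $L_q$, which we call the *perfect server*. Drawing $Y$ from a server density $g$ and applying the exact reverse transition of a local model $f$ gives the distribution
$$T_gf=w_{g,f}\,f,\qquad w_{g,f}=P(g/L_f). \tag{2}$$
This is the composed density of Anonymous (2026, equation 40), with clipping included in the forward channel. Refitting the model to its output and repeating gives $T_g^mf$. PF-LDM is the case $m=1$.

**Information and Diversity.** The $\chi^2$-information of a release is
$$\mathcal I(q)=\chi^2(P_{XY}\|P_X\otimes P_Y)=\iint \frac{\ell^2}{L_q}\,dq\,d\gamma-1 .$$
Let $W(x,x')=e^{-|\varphi(x)-\varphi(x')|^2/2}$. The *spread* of a distribution $\pi$ (Willerton, 2012) and the *maximum diversity* of the encoder (Leinster & Meckes, 2016) are
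$$\mathrm{Spr}(\pi)=\int\frac{\pi(dx)}{\int W(x,x')\,\pi(dx')},\qquad \mathrm{Div}(\varphi)=\sup_\nu\Big(\iint W\,d\nu\,d\nu\Big)^{-1},$$
where $\nu$ ranges over distributions. Both measure the effective number of latents that are distinguishable at the noise scale.

Appendix A discusses related work.

## 3 METHODOLOGY

Both of our local methods use the client's own estimate $\hat g=L_{\hat q}$ of the server. To sample from $\hat g$, the client picks a training latent uniformly and privatizes it with fresh noise. Nothing is communicated.

**Replacing the Handoff.** The errors of $f$ and $\hat g$ can be correlated, since both come from $D$. Algorithm 1 runs twice as many rounds as the method it replaces, which cancels the resulting cross term (see equation 11).

> **Algorithm 1** Self-Handoff
>
> **input** Dataset $D$, local model $f$, number $m$ of server rounds to replace
>
> **for** $j=1,\dots,2m$: set $f\leftarrow T_{\hat g}f$
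>
> **output** $f$

**Replacing an Arbitrary Protocol.** A *protocol* $\mathcal A$ maps $D$ and $N$ further independent releases $\mathbf Y\sim L_q^{\otimes N}$ to a distribution on $\mathcal X$. Algorithm 2 runs $\mathcal A$ on imitated releases and aggregates the results by the progressive mixture rule (Yang & Barron, 1999).

> **Algorithm 2** Local Emulation
>
> **input** Protocol $\mathcal A$, dataset $D$, extra clean samples $X_1',\dots,X_k'$
>
> Let $\Pi$ be the law of $(U_1,\dots,U_{k+1})$, where $\mathbf y\sim\hat g^{\otimes N}$ and the $U_j$ are then i.i.d. from $\mathcal A(D,\mathbf y)$
>
> **output** $f'=\frac1{k+1}\sum_{j=0}^k\Pi(U_{j+1}\in\cdot\mid U_{1:j}=X'_{1:j})$

## 4 MAIN RESULTS

### 4.1 Information Guarantees

We first determine how informative a release can be.

**Theorem 4.1 (Information and Diversity).** *For every dimension, encoder, and $q$:*

*(a) $1+\mathcal I(q)=\mathbb E\,\mathrm{Spr}(q_Z)$, where $q_z(dx)\propto e^{z\cdot\varphi(x)}q(dx)$ and $Z\sim\gamma$.*

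*(b) $\mathrm{Div}(\varphi/2)\le 1+\sup_q\mathcal I(q)\le \mathrm{Div}(\varphi)\le e^{R^2}$.*

*(c) Suppose $|\varphi|\equiv R$, and let $\omega^2=\mathbb E(\varphi(X)\cdot\varphi(X'))^2$ for independent $X,X'\sim q$. Then $\mathcal I(q)\ge\Gamma-e^{4R^2}\sqrt\omega$.*

*In particular, the supremum of $\mathcal I(q)$ over dimensions, encoders, and distributions is $\Gamma$.*

Part (b) characterizes the $\chi^2$-capacity of any latent set up to a factor of two in scale. Part (c) shows that latents on the clipping sphere are nearly extremal once they are nearly orthogonal.

**Corollary 4.2 (Any Sampler).** *Let $\mathsf S$ be any Markov kernel from noisy latents to images, depending arbitrarily on $D$. For every $n$,*
$$\mathbb E\,\chi^2(\hat g\mathsf S\,\|\,L_q\mathsf S)\le\frac{\mathcal I(q)}n\le\frac\Gamma n,\qquad \mathbb E\,\mathrm{TV}(\hat g\mathsf S,L_q\mathsf S)\le\frac12\sqrt{\frac\Gamma n}.$$
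*The first inequality is an equality for invertible deterministic samplers.*

This covers trained networks, discretized samplers, and decoding. By equation 1, a perfect server can change the output by a constant in total variation only if $\epsilon\ge2\log n-O(1)$.

### 4.2 Utility Guarantees

Closeness of two outputs does not by itself compare their KL risks. Moreover, a poor local model can gain a constant amount from the handoff. The next theorem shows that almost all of this gain is available locally.

Define the value of $m$ rounds with a perfect server as
$$V_{n,m}(R)=\sup_{\mathcal X,d,\varphi,f}\ \inf_{f'}\ \sup_{q}\ \big\{\mathcal R_q(f')-\mathcal R_q(T_{L_q}^mf)\big\}.$$
Here $f,f'$ are local learners, and $q$ ranges over distributions with $\mathcal R_q(f)<\infty$.

**Theorem 4.3 (Value of the Server).** *Fix $R>0$ and $m\ge1$.*

*(a) Let $f$ be any local learner. Let $g$ be any random server density, possibly dependent on $D$, with $\mathbb E\,\chi^2(g\|L_q)\le\tau^2$. For every $q$ and $n$,*
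$$\mathcal R_q(T_{\hat g}^{2m}f)\le\mathcal R_q(T_g^mf)+\frac{m\,\mathcal I(q)}n+C_{R,m}\Big(n^{-3/2}+\frac\tau{\sqrt n}+\tau^2\Big),$$
*where $C_{R,m}$ depends only on $R$ and $m$.*

*(b) $\displaystyle\lim_{n\to\infty}n\,V_{n,m}(R)=m\,(e^{R^2}-1)$.*

An efficient estimator in a regular model pays $1/(2n)$ per parameter. One handoff from a perfect server therefore saves at most the cost of $2\Gamma$ parameters, however large the model is. On any class whose local minimax risk is of larger order than $1/n$, it improves neither the rate nor the leading constant.

### 4.3 Guarantees for Arbitrary Protocols

We next separate the limits of the handoff from those of the released data.

**Theorem 4.4 (Value of the Releases).**

*(a) For every protocol $\mathcal A$, every $q$, and all $n,N\ge1$ and $k\ge0$, the output of Algorithm 2 satisfies*
$$\mathcal R_q(f')\le\mathcal R_q(\mathcal A)+\frac N{k+1}\min\Big\{\frac{\mathcal I(q)}{2n}+\frac{C_R}{n^{3/2}},\ \frac{(2R^2+4)\,\mathcal I(q)}n\Big\}.$$

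*(b) For each integer $K\ge K_0(R)$ there are an encoder, a class of distributions, and a protocol with $N=\lceil64Kn/\Gamma\rceil$ with the following property. For large $n$, its worst-case risk is at least $K/(32n)$ below that of every local learner with $2n$ samples.*

At $k=n$, the excess in (a) is at most $(1+o(1))N\Gamma/(2n^2)$, and (b) matches this up to an absolute constant. Gaining a constant over a doubled local dataset thus takes at least order $n^2/\Gamma$ releases. Part (b) also shows that enough releases can be worth an arbitrarily large multiple of $1/n$. The ceiling in Theorem 4.3 therefore comes from the handoff itself.

## 5 IMPLICATIONS FOR THE REPORTED EXPERIMENTS

**Setting.** We run no new experiments. Anonymous (2026) use $\epsilon=10$ and $\delta=10^{-5}$, so equation 1 gives $R\approx0.8804$ and $\Gamma\approx1.171$. The earlier constant is $e^{4R^2}\approx22.2$. Table 1 evaluates Corollary 4.2 at their minority-class sample sizes.

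*Table 1: Upper bounds on the expected total variation between images generated from a perfect server and from the client's own noised latents.*

| Dataset | $n$ | Using $e^{4R^2}$ | Corollary 4.2 |
|---|---|---|---|
| CelebA-HQ | 50 | 0.34 | **0.077** |
| FFHQ | 150 | 0.20 | **0.045** |
| CheXpert | 700 | 0.090 | **0.021** |

**Results.** Fifty local images reproduce the effect of a perfect server to within $0.077$ in expected total variation. Asymptotically, that server saves at most $2\Gamma\approx2.34$ parameters.

These bounds do not contradict the reported FID gains, because the non-collaborative baseline there starts from pure noise. They identify a missing baseline: the same local sampler, started from noised local latents. A difference in output distributions well beyond Table 1 would have to come from the trained server's deviation from its target.

## 6 DISCUSSION

We found the exact worst-case value of a private handoff and tied it to the diversity of the latent representation. Our results have three limitations:

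- Theorem 4.3 assumes exact reverse transitions and exact refitting. Its remainder is dimension-free, but the constant is large, so the statement is asymptotic in $n$.
- Theorem 4.3 is informative only when the server is close to $L_q$. Servers trained toward other targets fall under Theorem 4.4, which assumes that collaborators share $q$.
- Algorithm 2 is not computationally efficient.

Finding practical samplers that realize the larger gains of Theorem 4.4(b) remains open.

## A RELATED WORKS

**Smoothed Empirical Measures and Capacity.** Goldfeld et al. (2020) proved the identity $\mathbb E\chi^2(\hat g\|L_q)=\mathcal I(q)/n$. They bounded $\mathcal I(q)$ by the exponential of the squared diameter of the support. Han & Niles-Weed (2024) and Liang & Han (2025) study $\chi^2$-capacity, and the latter use the bound $O(R^d)$ for a ball with $d$ fixed and $R\ge1$.

That spread is at most maximum diversity is known (Willerton, 2012; Leinster & Meckes, 2016). The lower bound in Theorem 4.1(b) is a form of the classical cutoff-rate bound (Gallager, 1968). To our knowledge, the identity in Theorem 4.1(a) and the resulting sharp capacity are new.

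**Noising and Denoising.** Starting a sampler from data, noised or clean, is an established idea (Meng et al., 2022; Behjoo & Chertkov, 2023; Koehler & Vuong, 2024). The map $T_g$ is the EM, or Richardson–Lucy, update, whose monotonicity is classical (Csiszár & Tusnády, 1984). Lu et al. (2025) iterate it to train diffusion models on noisy data after clean pretraining. Theorem 4.3 compares such iterations with ones that use only the clean data.

**Clean and Private Samples.** Daras et al. (2025) quantify the worth of noisy samples for finite Gaussian mixtures. Beimel et al. (2020) combine a small trusted dataset with locally private data. Acharya et al. (2020) and Barnes et al. (2020) bound the information in a private sample through trace-type quantities related to $\mathcal I(q)$. Our upper bounds compare learners at every $q$ and require no model class.

## B PROOFS OF THEOREM 4.1 AND COROLLARY 4.2

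**Step 1: The identity.** For $u=\varphi(x)$ and $u'=\varphi(x')$,
$$\frac{\ell(x',u+z)}{\ell(x,u+z)}=W(x,x')\,e^{z\cdot(u'-u)} .$$
Under the joint law of $(X,Y)$ we have $1+\mathcal I(q)=\mathbb E[\ell(X,Y)/L_q(Y)]$. Conditioning on the noise gives
$$1+\mathcal I(q)=\mathbb E_Z\int\frac{e^{Z\cdot\varphi(x)}\,q(dx)}{\int W(x,x')e^{Z\cdot\varphi(x')}\,q(dx')}=\mathbb E\,\mathrm{Spr}(q_Z).$$

**Step 2: Upper bounds.** Fix $\pi$. Let $a(x)=1/\int W(x,x')\pi(dx')$ and $s=\int a\,d\pi=\mathrm{Spr}(\pi)$. By symmetry of $W$ and $2a(x)a(x')\le a(x)^2+a(x')^2$,
$$\iint W(x,x')\,a(x)a(x')\,d\pi\,d\pi\le\iint W(x,x')\,a(x)^2\,d\pi\,d\pi=s .$$
The distribution $\nu=a\pi/s$ thus has $\iint W\,d\nu\,d\nu\le1/s$, so $s\le\mathrm{Div}(\varphi)$. With Step 1, this gives $1+\mathcal I(q)\le\mathrm{Div}(\varphi)$.

For any $\nu$, Jensen's inequality gives
$$\iint W\,d\nu\,d\nu\ge\exp\Big(-\int|\varphi|^2d\nu+\Big|\int\varphi\,d\nu\Big|^2\Big)\ge e^{-R^2}.$$

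**Step 3: Lower bound.** Let $b=(\int\sqrt\ell\,dq)^2$. Hölder's inequality gives $L_q^3\le b\int\ell^2dq$. By Cauchy–Schwarz,
$$1+\mathcal I(q)\ge\int\frac{L_q^2}b\,d\gamma\ge\Big(\int b\,d\gamma\Big)^{-1}=\Big(\iint e^{-|\varphi(x)-\varphi(x')|^2/8}dq\,dq\Big)^{-1}.$$
Taking the supremum over $q$ completes (b).

**Step 4: Sharpness.** If $|\varphi|\equiv R$, then $\int\ell^2d\gamma=e^{R^2}$ and $\int\ell^4d\gamma=e^{6R^2}$. Also,
$$\int(L_q-1)^2d\gamma=\mathbb Ee^{\varphi(X)\cdot\varphi(X')}-1\le e^{R^2}\omega.$$
Using $1/L_q\ge1-(L_q-1)$ and Cauchy–Schwarz, we obtain $1+\mathcal I(q)\ge e^{R^2}-e^{7R^2/2}\sqrt\omega$. This proves (c).

The *orthogonal encoder* has $\mathcal X=\{1,\dots,K\}$ and $\varphi(i)=Re_i\in\mathbb R^K$. It satisfies $\omega^2=R^4\sum_iq_i^2$, which tends to zero for uniform $q$ as $K\to\infty$. □

*Proof of Corollary 4.2.* For each $y$, $\hat g(y)$ averages $n$ i.i.d. variables with mean $L_q(y)$. As in Goldfeld et al. (2020),
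$$\mathbb E\,\chi^2(\hat g\|L_q)=\frac1n\int\frac{\mathrm{Var}\,\ell(X,y)}{L_q(y)}\,\gamma(dy)=\frac{\mathcal I(q)}n. \tag{3}$$
Apply data processing conditionally on $D$, then $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and Jensen's inequality. Invertible maps preserve $\chi^2$. □

## C PROOF OF THEOREM 4.3

Positive constants $C,c$, and those in $O(\cdot)$, depend only on $R$ and $m$. We write $\|\cdot\|_s$ for the norm of $L^s(\gamma)$. The unsubscripted $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(L_q\gamma)$.

### C.1 Dimension-free estimates

For every distribution $f$ and $s\notin(0,1)$, Jensen's inequality gives $\int L_f^s\,d\gamma\le e^{s(s-1)R^2/2}$. For $s\in(0,1)$ the integral is at most one. Hence every fixed product of real powers of such densities, including $\ell(x,\cdot)$, has moments bounded in terms of $R$ alone. Hölder's inequality then gives
$$\|F/L_q\|\le C\|F\|_4,\qquad\|hL_q/L_f\|_{4/3}\le C\|h\|,\qquad\sup_x|Pv(x)|\le C\|v\|_{4/3}. \tag{4}$$

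For a signed measure $\mu$, define the seminorms
$$[\mu]_s^2=\iint e^{s\,\varphi(x)\cdot\varphi(x')}d\mu\,d\mu=\sum_{j\ge0}\frac{s^j}{j!}\Big|\int\varphi^{\otimes j}d\mu\Big|^2,\qquad[\mu]=[\mu]_7 .$$
They increase with $s$, and satisfy $[\mu]_1=\|L_\mu\|_2$ and $[\mu]_s\le e^{sR^2/2}|\mu|(\mathcal X)$.

The quantity $[\hat q-q]$ is the norm of an average of $n$ i.i.d. bounded, centered vectors in a Hilbert space. Expanding its fourth power gives
$$\mathbb E[\hat q-q]^4\le C/n^2. \tag{5}$$

**Lemma C.1.**

*(a) $\|L_\mu\|_8\le[\mu]$ and $\|L_{(Pv)\mu}\|_4\le\|v\|_{4/3}[\mu]$.*

*(b) If $\mu$ is a difference of two distributions, then $[\mu]\le C\|L_\mu\|_1^{3/4}$.*

*(c) Let $\kappa=\mathrm{TV}(\mathcal N(R,1),\mathcal N(-R,1))<1$. If $f$ is a distribution and $\int F\,d\gamma=0$, then $\|L_{P(F/L_f)f}\|_1\le\kappa\|F\|_1$.*

*Proof.* (a) Nelson's (1973) theorem states that the Ornstein–Uhlenbeck operator with correlation $(s-1)^{-1/2}$ is a contraction from $L^2(\gamma)$ to $L^s(\gamma)$ for $s\ge2$. This operator maps the function $L_\mu$ of the encoder $\sqrt{s-1}\,\varphi$ to that of $\varphi$. Thus $\|L_\mu\|_s\le[\mu]_{s-1}$.

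Apply the same bound to the encoder $(\varphi,\varphi)$. It shows that $\Lambda(y,y')=\int\ell(x,y)\ell(x,y')\mu(dx)$ has $L^4(\gamma\otimes\gamma)$ norm at most $[\mu]_6$. Since $L_{(Pv)\mu}(y)=\int\Lambda(y,y')v(y')\gamma(dy')$, Hölder's inequality gives the second claim.

(b) Hölder's inequality for the series gives $[\mu]\le[\mu]_1^{7/8}[\mu]_{7^8}^{1/8}\le C\|L_\mu\|_2^{7/8}$. Interpolation and (a) give $\|L_\mu\|_2\le\|L_\mu\|_1^{3/7}[\mu]^{4/7}$. Hence $[\mu]\le C\|L_\mu\|_1^{3/8}[\mu]^{1/2}$, which rearranges to the claim.

(c) The measure $P(F/L_f)f$ has total mass zero and variation norm at most $\|F\|_1$. It therefore equals $a(\nu-\nu')$ for distributions $\nu,\nu'$ and some $0\le a\le\|F\|_1/2$. By convexity, $\|L_\nu-L_{\nu'}\|_1\le2\kappa$. □

### C.2 A uniform expansion of the gain

Fix $q$ and $f$. For a density $g$ with $\chi^2(g\|L_q)<\infty$, define
$$G_k(g)=\sum_{j=0}^{k-1}\int\log w_{g,T_g^jf}\,dq,\qquad\text{so that}\qquad\mathrm{KL}(q\|T_g^kf)=\mathrm{KL}(q\|f)-G_k(g).$$
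Each logarithm is bounded. The upper bound follows from equation 4, and the lower bound from $\ell(x,y)/L_f(y)\ge e^{-2R|y|-R^2/2}$.

On $L^2(L_q\gamma)$, define
$$Mh=L_{(Ph)q}/L_q,\qquad B=\mathrm{Id}-M,\qquad S_k=\sum_{j=0}^{k-1}B^j .$$
We have $\langle h',Mh\rangle=\int Ph'\,Ph\,dq$ and $(Ph)^2\le P(h^2)$. So $M$ and $B$ are self-adjoint with spectra in $[0,1]$. Both preserve mean-zero functions, since $M1=1$. Write $r_f=L_f/L_q-1$.

**Lemma C.2.** *Let $\zeta=g/L_q-1$ and $h=\zeta-r_f$. If $[f-q]\le\rho$ and $\|\zeta\|\le\rho$ with $\rho\le c$, then for $k\le2m$,*
$$G_k(g)=\tfrac12\langle h,S_{2k}h\rangle-\langle\zeta,S_kh\rangle+O(\rho^3).$$

*Proof.* **Step 1: The weight.** By equation 4 and Lemma C.1(a), $\|h\|\le C\rho$. Put $v=g/L_f-1=hL_q/L_f$. Then $w_{g,f}=1+Pv$ and $v-h=-hL_{f-q}/L_f$. We have $\|v\|_{4/3}\le C\rho$ and
$$\|v-h\|_{4/3}\le\|hL_q^{1/2}\|_2\,\|L_{f-q}\|_8\,\|L_q^{-1/2}L_f^{-1}\|_8\le C\rho^2 .$$
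Hence $\sup|Pv|\le C\rho$ and $\sup|Pv-Ph|\le C\rho^2$.

**Step 2: The updated model.** The bound on $Pv$ gives $[T_gf-q]\le C\rho$. Decompose
$$T_gf-f=(Ph)q+(P(v-h))q+(Pv)(f-q).$$
Apply Lemma C.1(a) and equation 4 to the last two terms. This yields
$$\|r_{T_gf}-r_f-Mh\|\le C\rho^2. \tag{6}$$

**Step 3: The gain of one round.** For small $\rho$, uniformly in $x$,
$$\log w_{g,f}=Pv-\tfrac12(Ph)^2+O(\rho^3).$$
Using $\int hL_q\,d\gamma=0$ and $L_q/L_f=1-L_{f-q}/L_f$, we find
$$\int Pv\,dq=\int(v-h)L_q\,d\gamma=-\langle h,r_f\rangle+\int\frac{hL_{f-q}^2}{L_f}\,d\gamma .$$
The last integral is at most $\|h\|\,\|L_{f-q}\|_8^2\,\|L_q^{-1/2}L_f^{-1}\|_4\le C\rho^3$ in absolute value. Substituting $r_f=\zeta-h$ gives
$$\int\log w_{g,f}\,dq=\tfrac12\langle h,(\mathrm{Id}+B)h\rangle-\langle\zeta,h\rangle+O(\rho^3). \tag{7}$$

**Step 4: Iteration.** For $c$ small enough, Steps 1–3 apply to each $T_g^jf$ with $j<2m$, with $C\rho$ in place of $\rho$. By equation 6, $\zeta-r_{T_g^jf}$ is within $C\rho^2$ of $B^jh$. Sum equation 7 over $j<k$ and use $\sum_{j<k}B^{2j}(\mathrm{Id}+B)=S_{2k}$. □

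### C.3 A deterministic comparison

The next bound holds for every $f$, however far from $q$. This allows $f$ to depend arbitrarily on the data.

**Proposition C.3.** *Let $f,p,q$ be distributions and $g$ a density. Put $\eta=[p-q]$ and $t^2=\chi^2(g\|L_q)<\infty$. Then*
$$\Delta:=G_m(g)-G_{2m}(L_p)\le m\,\chi^2(L_p\|L_q)+C(\eta^3+t\eta+t^2).$$

*Proof.* Set
$$\xi=r_p,\qquad\zeta=g/L_q-1,\qquad h=\xi-r_f,\qquad\alpha=\|L_p-L_f\|_1.$$
Then $\|\zeta\|=t$ and $\|\xi\|^2=\chi^2(L_p\|L_q)\le C\eta^2$. For every distribution $\nu$,
$$C^{-1}\le w_{L_p,\nu}\le C,\qquad|w_{g,\nu}-w_{L_p,\nu}|\le C(\eta+t). \tag{8}$$
These follow from the moment bounds and equation 4. The lower bound also uses Jensen's inequality in the form $P(L_p/L_\nu)\ge1/P(L_\nu/L_p)$.

We choose a small constant $c_0$, then a smaller constant $c_1$, and consider three cases.

**Case 1: $\alpha\le c_0$ and $\eta+t\le c_1$.** By Lemma C.1(b), Lemma C.2 applies to both $L_p$ and $g$ with $\rho=C(\alpha^{3/4}+\eta+t)$. For $L_p$ it gives
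$$G_{2m}(L_p)=\tfrac12\langle h,S_{4m}h\rangle-\langle\xi,S_{2m}h\rangle+O(\rho^3). \tag{9}$$
For $g$, the initial residual is $h-\xi+\zeta$. Using $S_{2m}-S_m=S_mB^m$,
$$G_m(g)=\tfrac12\langle h-\xi,S_{2m}(h-\xi)\rangle+\langle S_m\zeta,B^mh\rangle+O(t\eta+t^2+\rho^3). \tag{10}$$
The cross terms in $\xi$ and $h$ cancel on subtraction:
$$\Delta=\tfrac12\langle\xi,S_{2m}\xi\rangle-\tfrac12\langle h,(S_{4m}-S_{2m})h\rangle+\langle S_m\zeta,B^mh\rangle+O(t\eta+t^2+\rho^3). \tag{11}$$
The first term is at most $m\|\xi\|^2$. The second is at most $-\frac12\|B^mh\|^2$. The third is at most $\frac14\|B^mh\|^2+m^2t^2$.

Applying Lemma C.1(c) $m$ times, with $q$ as the distribution, gives
$$\|B^mh\|\ge\|L_qB^mh\|_1\ge(1-\kappa)^m\alpha.$$
Therefore
$$\Delta\le m\|\xi\|^2-\tfrac14(1-\kappa)^{2m}\alpha^2+C\alpha^{9/4}+C(\eta^3+t\eta+t^2).$$
For small $c_0$, the two terms in $\alpha$ have a nonpositive sum.

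**Case 2: $\alpha>c_0$ and $\eta+t\le c_1$.** Let $f_j=T_{L_p}^jf$ and $f_j'=T_g^jf$. Let $\beta_j=\sup|\log(df'_j/df_j)|$, where the density is the product of the weight ratios.

Since $|\log(L_{f_j'}/L_{f_j})|\le\beta_j$, we have $|\log(w_{g,f_j'}/w_{g,f_j})|\le\beta_j$. For small $c_1$, equation 8 then gives $\beta_{j+1}\le2\beta_j+C(\eta+t)$. As $\beta_0=0$,
$$G_m(g)\le G_m(L_p)+C(\eta+t).$$
For the remaining rounds $m\le j<2m$, Jensen's inequality gives
$$\int\log w_{L_p,f_j}\,dq\ge\int L_q\log\frac{L_p}{L_{f_j}}\,d\gamma\ge\mathrm{KL}(L_p\|L_{f_j})-C\eta .$$
The second step uses Cauchy–Schwarz, $\|L_{p-q}\|_2\le\eta$, and $|\log a|\le a+1/a$.

Lemma C.1(c) gives $\|L_{f_{j+1}}-L_{f_j}\|_1\le\kappa\|L_p-L_{f_j}\|_1$. Hence $\|L_p-L_{f_m}\|_1\ge(1-\kappa)^mc_0$. By Pinsker's inequality at $j=m$,
$$\Delta\le Cc_1-\tfrac12(1-\kappa)^{2m}c_0^2,$$
which is negative for small $c_1$.

**Case 3: $\eta+t>c_1$.** Since $\eta\le C$, equation 8 gives $\Delta\le C(1+t)$. This is at most $Ct^2$ if $t\ge c_1/2$. Otherwise $\eta\ge c_1/2$, and it is at most $C\eta^3$. □

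### C.4 Completing the proof

**Part (a).** Apply Proposition C.3 with $p=\hat q$ to each realization of $(D,f,g)$. Take expectations using equations 3 and 5, and Cauchy–Schwarz for $\mathbb E[t\eta]$.

**Part (b).** Part (a) with $\tau=0$ and Theorem 4.1 give $\limsup_n nV_{n,m}(R)\le m\Gamma$.

For the converse, use the orthogonal encoder on $K$ points, and draw $q$ uniformly from the probability simplex. Let $f(i)=(n\hat q_i+1)/(n+K)$. This is the posterior mean of $q$, so it minimizes the prior-averaged KL risk among all local learners. Bounding the supremum over $q$ below by the prior average gives
$$V_{n,m}(R)\ge\mathbb E_{q,D}\,G_m(L_q).$$

Fix $q$ and a mean-zero $h$. Then $a=Ph$ satisfies $\sum_ia_iq_i=0$ and $\sum_ia_i^2q_i\le\|h\|^2$. Since $\max_iq_i\le\omega/R^2$,
$$\|Mh\|^2\le C[aq]^2=C(e^{7R^2}-1)\sum_ia_i^2q_i^2\le C\omega\|h\|^2 .$$
Using $\mathrm{Id}-B^j=S_jM$ in Lemma C.2 with $\zeta=0$, we obtain
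$$G_m(L_q)\ge(m-C\sqrt\omega)\|r_f\|^2-C[f-q]^3 .$$
This also holds when $[f-q]>c$, after enlarging $C$, because $|G_m(L_q)|$ and $\|r_f\|$ are bounded.

We have $[f-\hat q]\le CK/n$. For fixed $K$, equations 3 and 5 therefore give $n\,\mathbb E_D\|r_f\|^2\to\mathcal I(q)$ and $n\,\mathbb E_D[f-q]^3\to0$, uniformly in $q$. Under the prior, $\mathbb E\omega^2=2R^4/(K+1)$. By Theorem 4.1,
$$\liminf_n nV_{n,m}(R)\ge m\Gamma-C\,\mathbb E\sqrt\omega\ge m\Gamma-CK^{-1/4}.$$
Letting $K\to\infty$ proves the theorem. □

## D PROOF OF THEOREM 4.4

**Step 1: Aggregation.** Condition on $D$ and on any internal randomness of $\mathcal A$. Compare $L_q^{\otimes N}\otimes q^{\otimes(k+1)}$ with the joint law of $(\mathbf y,U)$ in Algorithm 2. Data processing and the chain rule give
$$\mathrm{KL}(q^{\otimes(k+1)}\|\Pi)\le N\,\mathrm{KL}(L_q\|\hat g)+(k+1)\,\mathbb E_{\mathbf Y}\mathrm{KL}(q\|\mathcal A(D,\mathbf Y)).$$
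By the chain rule and convexity, the left side is at least $(k+1)\,\mathbb E_{X'}\mathrm{KL}(q\|f')$. It remains to bound $\mathbb E\,\mathrm{KL}(L_q\|\hat g)$.

**Step 2: The cost of one imitated release.** For $s>-1$, we have $s-\log(1+s)\le s^2/2+|s|^3/(1+s)$. Take $s=\hat g/L_q-1$ and integrate against $L_q\gamma$. With Hölder's inequality and Lemma C.1(a),
$$\mathrm{KL}(L_q\|\hat g)\le\tfrac12\chi^2(\hat g\|L_q)+\int\frac{|L_{\hat q-q}|^3}{L_q\,\hat g}\,d\gamma\le\tfrac12\chi^2(\hat g\|L_q)+C_R[\hat q-q]^3 .$$
Equations 3 and 5 give the first bound in (a).

For the second, Lee & Ma (2026, Theorem 1) prove that two identity-covariance Gaussian location mixtures with means in the radius-$R$ ball have symmetrized KL divergence at most $(2R^2+4)H^2$. Here
$$H^2=\int\big(\sqrt{\hat g}-\sqrt{L_q}\big)^2d\gamma\le\chi^2(\hat g\|L_q).$$
Equation 3 completes (a).

**Step 3: A protocol for (b).** Use the orthogonal encoder and the convex class
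$$\mathcal Q=\{q:1/(2K)\le q_i\le2/K\text{ for all }i\}.$$
Under $\gamma$, the functions $\ell(i,\cdot)$ are independent with mean $1$ and variance $\Gamma$. So for $Y\sim L_q$ and $K\ge K_0(R)\ge5$,
$$\mathbb E[\ell(i,Y)-1]=\Gamma q_i,\qquad\mathbb E(\ell(i,Y)-1)^2\le\Gamma+C_Rq_i\le2\Gamma .$$
Thus $\tilde q_i=(N\Gamma)^{-1}\sum_{j=1}^N(\ell(i,Y_j)-1)$ is unbiased, with variance at most $2/(N\Gamma)$. Let $\bar q$ be the Euclidean projection of $\tilde q$ onto $\mathcal Q$. Since $\mathrm{KL}\le\chi^2$,
$$\mathbb E\,\mathrm{KL}(q\|\bar q)\le2K\,\mathbb E|\tilde q-q|^2\le\frac{4K^2}{N\Gamma}\le\frac K{16n}.$$

**Step 4: Local learners.** For $q\in\mathcal Q$ and any distribution $f$, Taylor's theorem gives
$$\mathrm{KL}(q\|f)\ge\sum_i\frac{(q_i-f(i))^2}{2\max\{q_i,f(i)\}}\ge\frac K4\sum_i\big(q_i-\min\{f(i),2/K\}\big)^2 .$$
Apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) to the multinomial model at the uniform distribution. It shows that every estimator from $2n$ samples has worst-case squared error at least $(1-o(1))(1-1/K)/(2n)$ on $\mathcal Q$.

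The worst-case KL risk of any local learner is therefore at least $(1-o(1))(K-1)/(8n)$. For $K\ge5$ and large $n$, this exceeds $3K/(32n)$. Subtracting the bound of Step 3 proves (b). □
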